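# Correctness of Turbo Decoding Along the Whole Error Floor for Almost All Interleavers

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation makes optimal decisions on a single binary loop, as Weiss showed. Turbo codes have many loops. Their decoder nevertheless appears to match maximum likelihood (ML) decoding in the "error floor", where errors are so rare that even a very unlikely failure of the decoder could dominate them.

We prove this for rate 1/3 turbo codes with both trellises terminated, on the Gaussian channel, with an unlimited number of iterations. Fix a noise level $\sigma_0$ below the density evolution threshold and any constant $D$. For almost all long interleavers, and for all $\sigma\le\sigma_0$ at once, the decoder converges to the ML codeword and makes every bitwise decision optimally, except with probability $e^{-D/\sigma^2}$. The ratio of its block error probability to that of ML decoding therefore tends to one in probability, uniformly down to zero noise. The same holds for max-product decoding when $\sigma_0$ is small enough.

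We also give a deterministic version. If the short cycles of a code are sufficiently far from each other and from the trellis ends, both decoders attain the exponent $D$ as $\sigma\to0$.

## 1 Introduction

Turbo decoding (Berrou et al., 1993) is belief propagation on a network with many loops. It can oscillate, and it can converge to a wrong decision (McEliece et al., 1995). Weiss (2000) analyzed the simplest loopy case, a single loop. There, converged max-product propagation gives the most probable assignment. If the variables are binary, sum-product propagation also gives the best decision for each variable on the loop. He asked how far such guarantees extend to turbo codes.

Density evolution gives part of the answer. Below a threshold noise level, a bounded number of iterations corrects most bits (Richardson and Urbanke, 2008). Below that threshold the error curve has a slowly decaying floor, which is customarily predicted from the low-weight codewords (Benedetto and Montorsi, 1996; Perez et al., 1996). This prediction is a calculation for the *optimal* decoder, and there is good reason to question it for an iterative one. Iterative decoders have error events that correspond to no codeword (Wiberg, 1996; Frey et al., 2001). In low-density parity-check (LDPC) codes such events often dominate the floor (Richardson, 2003; Stepanov et al., 2005).

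To justify the prediction it is not enough to show that the two decoders usually agree. For a code of minimum distance $d$, the optimal error probability is roughly $e^{-d/2\sigma^2}$. The decoders must disagree less often than that, for one fixed code, however small $\sigma$ becomes.

Here we prove such a bound. For a random interleaver, the exponent of the probability of disagreement tends to infinity with the block length, while the minimum distance stays bounded in probability. We also identify a local property of the interleaver that guarantees any prescribed exponent at low noise. It says that every small part of the network contains at most one loop, with no loop near the end of a trellis.

## 2 Formulation – turbo codes, decoders and thresholds

### 2.1 The code as a network

The constituent encoder has parity transfer function $f/g$, where $f,g$ are coprime binary polynomials, $g(0)=1$, and $\deg f\le\deg g=\nu\ge1$. A *branch* is a triple (left state, input bit, right state) allowed by its minimal trellis. Branches form a linear space and have three standard properties:

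- **(P1)** Any two entries of a branch determine the third. In particular, no branch has exactly one nonzero entry.
- **(P2)** Any state is joined to any state by exactly one path of $\nu$ branches.
- **(P3)** Any path of $\nu$ branches starting in a nonzero state has a nonzero input or parity bit.

A *detour* is a path that leaves the zero state and ends at its first return. Its first and last inputs are ones. It is *pure* if it has no other input ones. If $p$ is the period of $g$, two ones at distance $p$ form a pure detour.

The network has two rows of $n\ge2p$ vertices, called side 1 and side 2. Consecutive vertices on a side are joined by *state edges*. The interleaver $\pi$ is a perfect matching between the sides, and its edges are *bit edges*. We write $\pi v$ for the partner of $v$. A codeword is a labeling of the edges in which every vertex sees a branch, with the four outer states equal to zero. Vertices on side 1 transmit their input and parity bits. Those on side 2 transmit their parity bits.

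The codeword is chosen uniformly. A transmitted bit $x_i$ is received as $\rho_i=(-1)^{x_i}+N(0,\sigma^2)$. Put $\beta=1/\sigma^2$. For a branch, path or codeword $x$, let $|x|$ be its number of transmitted ones, and let $w(x)$ be the product of $e^{-2\beta\rho_i}$ over these ones. When zero is sent,

$$\mathbb E\,w(x)^r=e^{-2r(1-r)\beta|x|}.\tag{1}$$

We write $Q$ for the standard Gaussian tail function.

### 2.2 Message passing

Start with $y^{(0)}=1$ on side 2. Update side 1 at odd times and side 2 at even times, by

$$y_v^{(t)}=\frac{\sum_{x:\,u_v=1}w(x)\prod_{v'\ne v:\,u_{v'}=1}y_{\pi v'}^{(t-1)}}{\sum_{x:\,u_v=0}w(x)\prod_{v':\,u_{v'}=1}y_{\pi v'}^{(t-1)}}.\tag{2}$$

Here $x$ ranges over the paths of the trellis containing $v$, and $u$ is the input sequence of $x$. This is *belief update*, the usual turbo decoder. Replacing both sums by maxima gives *belief revision*, the max-product decoder. Unless we say otherwise, each argument applies to both.

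The decoder *converges to a codeword* if its messages tend to $0$ on the zero bits of that word and to $\infty$ on the others. Changing the received signs along a codeword simply inverts the messages on its input ones. We may therefore assume that zero is sent.

We use two elementary bounds. First, deleting the detour through $v$ turns a path in the numerator of (2) into a path in the denominator. Hence

$$y_v^{(t)}\le\sum_{\text{detours }\Delta:\,u_v=1}w(\Delta)\prod_{v'\ne v:\,u_{v'}=1}y_{\pi v'}^{(t-1)}.\tag{3}$$

Second, $y_v^{(t)}$ is computed exactly on an unwrapped network, a tree with $t$ levels of trellises. A chain of $t$ pure detours of length $p+1$ gives a labeling $d_t$ of this tree with root bit one and $|d_t|\le2(p+1)t$. Adding $d_t$ is a bijection between the labelings with the two root values. Hence

$$|\log y_v^{(t)}|\le2\beta\sum_{i\in d_t}|\rho_i|.\tag{4}$$

### 2.3 Thresholds

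Let $\mathcal T_0$ be a free bit. Let $\mathcal T_t$ be a two-sided infinite trellis with a root vertex, in which every other vertex is joined by its bit edge to a separate copy of $\mathcal T_{t-1}$. This trellis is of side 1 for odd $t$ and side 2 for even $t$. All noise variables are independent.

We show in section 5 that the root message $Y^{(t)}$ is well defined. Its law is the one computed by density evolution. The *threshold* $\sigma^*$ is the supremum of the noise levels at which, for belief update, $Y^{(t)}\to0$ in probability along odd $t$.

Put $b_t(\sigma)=\mathbb E\sqrt{Y^{(t)}}$. Call $\sigma_0$ *admissible* for a decoder if $\sigma_0<\sigma^*$ and, for that decoder, $b_t\to0$ along odd $t$ uniformly on $(0,\sigma_0]$. We will show that $\sigma^*>0$ and that:

- for belief update, every $\sigma_0<\sigma^*$ is admissible;
- for belief revision, every sufficiently small $\sigma_0$ is admissible.

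## 3 Intuition – why should many loops behave like one?

Once most messages are small, a detour with three input ones contributes to (3) only at second order. The first-order terms are the pure detours, which link into chains. Below the threshold, chains die out. A chain can survive by closing on itself, and it is then a codeword supported on a single cycle. We call such a codeword a *loop*.

To first order, a message that travels around a loop is multiplied by the likelihood ratio of that loop. All evidence on the loop is counted equally often, which is the principle Weiss identified. The message grows precisely when the optimal decoder would flip the loop.

The difficulty is that the unwrapped network eventually repeats all the evidence in the code. We cut each term of (3) where it first revisits a vertex, and bound the discarded part by induction. What remains has independent evidence. Its moments at lower noise are bounded by powers of a bound at $\sigma_0$, so one estimate for the interleaver controls the whole error curve.

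## 4 Optimality along the error floor

Call a run of the decoder *optimal* if it converges to the unique ML codeword and each input bit of that word has posterior probability greater than $1/2$. In Weiss's terminology, the limit is both the maximum a posteriori assignment and the maximum marginal assignment.

For a fixed interleaver, let $F(\pi,\sigma)$ be the probability that the run is not optimal. Let $P_{\rm dec}$ be the probability that the decoder fails to converge to the transmitted word, and let $P_{\rm ML}$ be the ML block error probability. Then

$$P_{\rm ML}\le P_{\rm dec}\le P_{\rm ML}+F.\tag{5}$$

**Claim 1 (almost all interleavers):** *Let $\sigma_0$ be admissible for the decoder, let $D>0$, and choose $\pi$ uniformly. With probability tending to one as $n\to\infty$,*

$$F(\pi,\sigma)\le e^{-D/\sigma^2}\qquad\text{for all }0<\sigma\le\sigma_0.\tag{6}$$

*Moreover,*

$$\sup_{0<\sigma\le\sigma_0}\left|\frac{P_{\rm dec}(\pi,\sigma)}{P_{\rm ML}(\pi,\sigma)}-1\right|\longrightarrow0\quad\text{in probability}.\tag{7}$$

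Call a network *$K^*$-isolated* if no connected subgraph with at most $K^*$ vertices contains two distinct cycles, or a cycle and an end vertex of a trellis.

**Claim 2 (individual codes):** *For every $D>0$ there is a $K^*$, depending only on $D$ and the constituent encoder, such that for either decoder and every $K^*$-isolated network,*

$$\limsup_{\sigma\to0}\sigma^2\log F(\pi,\sigma)\le-D.\tag{8}$$

*If the code also has minimum distance $d<2D$, then $P_{\rm dec}/P_{\rm ML}\to1$ as $\sigma\to0$.*

The last sentence follows from (5), (8) and $P_{\rm ML}\ge Q(\sqrt d/\sigma)$.

We first reduce both claims to the case in which no short loop should be flipped. Fix an admissible $\sigma_0$ and put

$$\beta_0=1/\sigma_0^2,\qquad \tau=\beta/\beta_0\ge1.$$

Constants $C,C_0,C_1\ge1$ depend only on $\sigma_0$ and the encoder, and $C$ may change from line to line. Given an integer $K$, call a cycle or loop *short* if it has at most $K$ vertices. Put

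$$\Omega=\sum_{\text{short loops }\gamma}e^{-\beta_0|\gamma|/2}.$$

The variable $\log w(\gamma)$ is Gaussian with mean $-2\beta|\gamma|$ and variance $4\beta|\gamma|$. Bounding its density on $[-1,1]$ gives

$$\mathbb P\big(|\log w(\gamma)|\le\eta\text{ for some short loop}\big)\le C_1\Omega\eta,\qquad \eta\le1.\tag{9}$$

**Recentering lemma:** *Suppose the short cycles are vertex-disjoint. Let $\mathcal B$ be the event that every short loop has $w(\gamma)<1$ but the decoder does not converge to zero. If $\mathbb P(\mathcal B)\le q$ with $q>0$, then $F\le Ce^{2\Omega}q^{1/4}$.*

*Proof:* Let $V$ be the span of the short loops, and let $\hat c$ be the sum of those with $w(\gamma)>1$. Changing the received signs along $c\in V$ produces a law with density $w(c)$ relative to the original law. By symmetry of the decoder,

$$\mathbb P(\text{no convergence to }\hat c)=\sum_{c\in V}\mathbb E[1_{\mathcal B}w(c)]=\mathbb E\Big[1_{\mathcal B}\prod_\gamma(1+w(\gamma))\Big]\le e^{3\Omega/2}\sqrt q.$$

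The last step uses Cauchy–Schwarz, independence, and $(1+w)^2\le1+3\sqrt w$ for $w\le1$. Denote the bound by $\eta^2$. We may assume $\eta\le1/4$, since otherwise the lemma is trivial.

Now send a uniform codeword. With probability at least $1-\eta^2$, the decoder has a limit $\hat x$ and the sent word lies in $\hat x+V$. By Markov's inequality, except with probability $\eta$, this coset has posterior mass at least $1-\eta$.

Within the coset, the posterior flips the loops independently. Except with probability $\eta^2$, the odds of flipping $\gamma$ are $r_\gamma=\min(w(\gamma),1/w(\gamma))$, with $w$ taken relative to the sent word. Since $r_\gamma\le\sqrt{w(\gamma)}$, we have $\mathbb E\prod(1+r_\gamma)\le e^\Omega$. Thus, except with probability $4\eta(C_1\Omega+e^\Omega)$,

$$r_\gamma<e^{-4\eta}\ \text{ for all }\gamma,\qquad\prod_\gamma(1+r_\gamma)\le\frac1{4\eta}.$$

Then $\hat x$ is the best word in its coset, and its posterior mass is at least $4\eta(1-\eta)>\eta$. So it is the ML word. Each of its bits has posterior probability at least $(1-\eta)/(1+e^{-4\eta})>1/2$. Adding the exceptional probabilities proves the lemma. $\square$

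On the good event in this proof, a decoded bit on a short loop has posterior probability within $\eta$ of $1/(1+r_\gamma)$. This is Weiss's single-loop correction formula, evaluated at a belief of one.

## 5 Propagation on the unwrapped tree

Consider the ball of radius $W$ about the root of $\mathcal T_t$. Fix labels on the edges joining it to the rest of the tree, in any way that extends to a labeling of the ball. Let $\overline Y_W$ and $\underline Y_W$ be the largest and smallest resulting root messages.

A ratio of sums, or of maxima, lies between the extreme ratios of corresponding terms. Therefore $\overline Y_W$ decreases with $W$ and $\underline Y_W$ increases. They also bound the root message of any finite unwrapped network containing the ball. Both satisfy (4) once $d_t$ lies strictly inside the ball.

**Forgetting lemma:** *Almost surely, $\overline Y_W$ and $\underline Y_W$ have a common limit $Y^{(t)}\in(0,\infty)$. These limits satisfy (3), and $\mathbb E\sqrt{\overline Y_W}\to b_t$.*

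*Proof:* We use induction on $t$. By (4), each incoming limit message is within a factor $e^{\epsilon}$ of one with positive probability. By independence, each side of the root almost surely has $\nu$ consecutive vertices at which all incoming messages and channel likelihood ratios are that close to one.

For large $W$, the messages entering these stretches, and entering the vertices between them, are arbitrarily close to their limits under every boundary condition. By (P2), the transfer matrix across each stretch has all entries $e^{O(\epsilon)}$. Whatever lies beyond the stretches therefore changes the root message by a factor $e^{O(\epsilon)}$. Since $\epsilon$ is arbitrary, the limits agree.

The same limit is obtained from long terminated trellises fed with the limit messages, so (3) passes to the limit. Finally, (4) gives dominated convergence. $\square$

For belief update, $Y^{(t)}$ is the likelihood ratio of the root bit in a uniformly labeled tree. Indeed, the likelihood ratio given the observations in a ball lies between $\underline Y_W$ and $\overline Y_W$.

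**Threshold lemma:** *There is $\sigma_2>0$ such that, for both decoders, $b_t\le e^{-\beta t/4}$ for all odd $t$ and $\sigma\le\sigma_2$. Every $\sigma_0<\sigma_2$ is admissible for both decoders, and every $\sigma_0<\sigma^*$ is admissible for belief update.*

*Proof:* By (P3), a detour with $j$ input and parity ones in total has length less than $\nu(j+1)$. So at most $G^j$ such detours pass through a given vertex, for some constant $G\ge1$. Put $z=e^{-\beta/2}$ and suppose $4G^4z\le1$. Taking square roots and expectations in (3) gives

$$b_{t+1}\le2G^2z^2b_t\quad(t\text{ even},\ b_t\le1),\qquad b_{t+1}\le2G^2b_t\quad(t\text{ odd},\ b_t\le z).$$

Starting from $b_0=1$, we obtain $b_t\le z^{(t+1)/2}$ for odd $t$.

For belief update, $b_t$ is a Bhattacharyya coefficient, so it is nondecreasing in $\sigma$. Also $\mathbb EY^{(t)}\le1$, so $Y^{(t)}\to0$ in probability implies $b_t\to0$. This proves the last assertion. $\square$

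The next lemma needs one ball that works at all noise levels. The forgetting lemma alone cannot supply it, because nearly neutral stretches become very rare as $\sigma\to0$.

**Uniform boundary lemma:** *For every $\delta\in(0,1)$ there are an odd $T$ and a radius $W$ such that, in $\mathcal T_T$,*

$$\mathbb E\sqrt{\overline Y_W}\le\delta^{\tau/2}\qquad\text{for all }\sigma\le\sigma_0.\tag{10}$$

*Proof:* If a change of labeling removes $a$ transmitted ones and creates $b$, call $a-3b$ its *gain*. We first show that any labeling of $\mathcal T_t$ with root bit one can be changed to have root bit zero, with gain at least $\lceil t/2\rceil$, within a radius depending only on $t$.

This is trivial for $t=0$. For the induction step, let $J$ be large.

Suppose the detour through the root stays within $J$ positions of it. Delete the detour, and apply the induction hypothesis below each of its other input ones. There is at least one of these. When $t$ is odd, deleting the root's transmitted input bit gains one more. This gives the required gain.

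Otherwise, replace the path by zero within $J$ positions of the root, and reconnect it at both ends using (P2). Apply the induction hypothesis below the deleted input ones. Below any changed input of the $2\nu$ connecting branches, add $d_{t-1}$. The connections cause a loss bounded independently of $J$.

In this second case the old path had nonzero states for $J$ steps on one side. By (P3), it had at least $\lfloor J/\nu\rfloor$ input or parity ones there. Each gains at least one: it is either transmitted, or it is an input at even $t$, where $\lceil(t-1)/2\rceil\ge1$. A large $J$ completes the induction.

Let $x\mapsto x'$ be this change, and choose $W_T$ so that it takes place strictly inside the ball. Then $\overline Y_{W_T}\le\sum_xw(x)/w(x')$, where $x$ ranges over labelings of the ball with root bit one. Equation (1), with $r=\pm1/2$, gives

$$\mathbb E\sqrt{w(x)/w(x')}=e^{-\beta(a-3b)/2}\le e^{-\beta T/4}.\tag{11}$$

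Choose an odd $T$ so large that $e^{-\beta_0T/4}<\sqrt\delta$ and $b_T(\sigma)<\delta^{\tau/2}$ for all $\sigma\le\sigma_0$. This is possible by the threshold lemma below $\sigma_2$ and by admissibility above it. The number of labelings $x$ does not depend on $\sigma$. So (11) gives (10) for all $W\ge W_T$ and all $\sigma$ below some $\sigma_1>0$.

On $[\sigma_1,\sigma_0]$, the sets where (10) holds strictly are open and increase with $W$. By the forgetting lemma they cover the interval. Compactness gives a single $W$. $\square$

Let $\kappa_i(\sigma)$ be the sum of $e^{-|\Delta|/2\sigma^2}$ over the pure detours on an infinite side $i$ that have one end at a given vertex. It is finite by (P3). The next lemma is the usual stability condition (see Montanari, 2000; Richardson and Urbanke, 2008). We adapt the erasure argument of Richardson et al. (2001).

**Stability lemma:** *$\kappa_1(\sigma_0)\kappa_2(\sigma_0)<1$.*

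*Proof:* Choose $\sigma'>\sigma_0$ at which belief update has $Y^{(t)}\to0$. At this noise level put $\eta_t=\mathbb E\min(1,Y^{(t)})$, which is twice the optimal error probability for the root bit. It is positive and tends to zero along odd $t$. The observation of $\mathcal T_t$ can be simulated from an erasure channel with erasure probability $\eta_t$.

In $\mathcal T_{t+2k}$, replace each bottom copy of $\mathcal T_t$ by this erasure channel, which can only help the observer. Take a finite list $\mathcal J$ of chains of $2k$ pure detours starting at the root. Distinct chains end on distinct bit edges.

If $d$ is the first chain whose last edge is erased, reveal the labeling of the top $2k$ levels up to addition of $d$. The remaining error probability is $Q(\sqrt{|d|}/\sigma')$. Thus

$$\eta_{t+2k}\ge\eta_t(1-\eta_t)^{|\mathcal J|}\sum_{d\in\mathcal J}2Q(\sqrt{|d|}/\sigma').$$

Since $\eta_t\to0$, the sum is at most one, for every $k$ and $\mathcal J$.

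For $\sigma_0<\sigma''<\sigma'$, the function $e^{-x/2\sigma''^2}$ is bounded by a constant times $Q(\sqrt x/\sigma')$. Hence $(\kappa_1\kappa_2)^k$ is bounded in $k$ at $\sigma''$, so $\kappa_1\kappa_2\le1$ there. The product is strictly increasing in $\sigma$. $\square$

## 6 Propagation in the network with many loops

### 6.1 Trees and skeletons

A *port* is a triple $(v,e,a)$ consisting of a vertex, an incident edge and a nonzero label. We say that it sits at $v$ and is entered through $e$. Choose a branch at $v$ with label $a$ on $e$. Each other edge with a nonzero label leads to a *child* port at its far end. By (P1) there are one or two children.

A *tree* at a port is either a single terminal node, or an internal node consisting of such a branch with a tree at each child. All trees are finite. A *root* is either one port or two ports at opposite ends of one edge. A tree at a root of the second kind means a pair of trees, with their tops joined by that edge.

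The *type* of a port records its side, its label, and whether $e$ is the left, right or bit edge. The *shape* of a tree records only its types and branches. Let $N$ be its number of internal nodes and $d$ its total number of transmitted ones.

**Shape lemma:** *There are $s\in(0,1/2)$, $\lambda>1$ and $C_0$ such that, with $B=e^{-2s(1-s)\beta_0}$,*

$$\sum_{\text{shapes with }i\text{ terminals}}\lambda^{2N}B^d\le C_0^{\,i}.\tag{12}$$

*Proof:* Let $\mathbf M$ be the matrix on types that sums $B^{|x|}$ over branches $x$ with one child. A chain of such branches consists of an initial stretch, a sequence of pure detours on alternating sides, and a final stretch. The stretches have finite total weight by (P3). At $s=1/2$, the stability lemma therefore shows that $\sum_k\mathbf M^k$ is finite. By continuity, $\lambda^2\mathbf M$ has spectral radius below one for some $s<1/2$ and $\lambda>1$.

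Give each terminal a weight $\xi$. The generating function of single shapes is the least nonnegative solution of $h=\xi\mathbf 1+\lambda^2\mathbf Mh+q(h)$, where $q$ is quadratic. For small $\xi$, the vector $2\xi(I-\lambda^2\mathbf M)^{-1}\mathbf 1$ is a supersolution. Thus the generating functions of single shapes and of pairs are finite at some $\xi>0$, which gives (12). $\square$

A *skeleton* $S$ is a tree whose internal nodes sit at distinct vertices. A terminal is a *stub* if it sits at one of these vertices, and a *leaf* otherwise.

Let $G_S$ consist of the internal vertices, the edges of the tree between internal nodes, and the edges through which stubs are entered. We call the last kind *extra edges*. A node uses each incident edge at most once. Consequently an extra edge is not one of the edges between internal nodes of the tree, and it carries either one stub or two opposite stubs. Each extra edge thus defines a root.

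When nonempty, $G_S$ is connected. Its number $c$ of extra edges is its cycle rank, that is, its number of independent cycles. We write $j$ for the number of leaves.

### 6.2 A criterion for convergence

Choose parameters $K,L$, $A\ge2$, $X\ge1$, $M\ge1$ and $\delta>0$, with $\zeta:=2\delta^s\le1$. Take $T,W$ from the uniform boundary lemma, and put $H=e^{4(p+1)T\beta_0M}$. We require:

- **(G1)** The short cycles are vertex-disjoint.
- **(G2)** A connected subgraph with at most $L$ vertices off the short cycles has at most $2L$ vertices.
- **(G3)** $2^{\nu+1}\lambda^{1-L/2}HX^2\le\delta$.

Ports entered through a bit edge on side 1 are *active*. Give a port $P$ at $v$ the value

$$\ell_P=\max\{\delta^\tau,\min(y_v^{(T)},H^\tau)\}\ \text{ if it is active},\qquad\ell_P=\delta^\tau\ \text{ otherwise}.$$

The weight of a skeleton is

$$\omega(S)=\lambda^{\tau N}\prod_{\text{branches }x}w(x)\prod_{\text{leaves }P}\ell_P.$$

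Give each root $I$ a *budget* $X_I$. If its edge lies on a short cycle, the budget is $X^{1/3}$ for a single port and $X^{2/3}$ for a pair. All other roots are *ordinary* and have budget $X$.

From now on we consider only skeletons with $N\le2L$ whose root is ordinary or is a single port on a short cycle. Let $\varphi(S)$ be the product of the budgets of the extra edges of $S$, divided by the budget of its root. Call $S$ *round* if its root is on a short cycle, $G_S$ is that cycle, and it has no leaves.

**Convergence lemma:** *Assume (G1)–(G3). The decoder converges to zero whenever:*

1. *all $|\rho_i|\le M$;*
2. *every short loop has $w(\gamma)\le1-A^{-\tau}$;*
3. *every round skeleton has $\omega(S)\le A^\tau$;*
4. *$\sum_{S\text{ not round}}(2A\varphi(S))^\tau\omega(S)\le1$.*

*Proof:* By condition 1 and (4), all branch weights and all messages $y^{(T)}$ are at most $H^\tau$. So $\ell\ge y^{(T)}$ on active ports.

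Put $a=A^\tau$. Choose $\theta\in(1,\lambda]$ with $\theta^K(1-1/a)\le1-1/(2a)$. Set $\lambda_v=\theta$ on short cycles and $\lambda_v=\lambda^\tau$ elsewhere. Weight a tree by the product of $\lambda_vw(x)$ over its internal nodes and $\ell$ over all its terminals.

Let $U_I(k)$ be the total weight of the trees at $I$ with at most $k$ internal nodes, of which at most $L$ are off the short cycles. Set $U_I(-1)=0$. We will show that

$$U_I(k)\le X_I^\tau\qquad\text{for all }I,k.\tag{13}$$

For pairs on short cycles, this follows by multiplying the bounds for their two ports. So we treat the other roots.

*Pruning.* Traverse a tree depth first. When an internal node sits at the vertex of an internal node already kept, make it a terminal and discard its subtree. The result is a skeleton, and $N\le2L$ by (G2). The original tree is determined by this skeleton and the subtrees at its stubs. The subtrees on any one extra edge have at most $k-1$ internal nodes in total.

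Put $V_I=U_I/X_I^\tau$. If (13) holds at $k-1$, condition 4 gives

$$V(k)\le\frac1{2a}\mathbf 1+\mathbf R\,V(k-1),\tag{14}$$

where the matrix $\mathbf R$ collects the round skeletons, weighted with the factors $\lambda_v$.

*The single loops.* A round skeleton travels once around its cycle and ends in a stub at its starting vertex and edge. Its labels off the cycle are zero, and its labels on the bit edges of the cycle are one. By (P1), these determine all its labels. So for each starting vertex and edge, at most one starting label admits a round skeleton, and that skeleton is unique.

If its final label equals its starting label, it is a loop. It then gives a diagonal entry of $\mathbf R$, which is at most $1-1/(2a)$ by condition 2. Otherwise it gives an entry at most $a$, by condition 3, and this entry leads to a zero row. In both cases $h=\sum_i\mathbf R^i\mathbf 1\le2a\mathbf 1$. Induction in (14) now gives $V(k)\le h/(2a)\le\mathbf 1$, which proves (13).

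*Trees of unrestricted size.* For a vector $z$ on ports, define

$$\Phi(z)_P=\sum_{\text{branches }x\text{ at }P}w(x)\prod_{\text{children }P'}z_{P'}.$$

Let $z_P$ be the sum over all trees at $P$ with at most $L$ internal nodes off the short cycles, now using $\sqrt{\lambda_v}$ in place of $\lambda_v$. By (13), $\ell\le z\le X^\tau$.

Expand $\sqrt{\lambda_v}\,\Phi(z)_P$ as a sum over trees. Those that respect the bound $L$ sum to $z_P-\ell_P$. Each remaining tree has at most $\lambda^{-\tau L/2}$ times the weight it would have with the factors $\lambda_v$. There are at most $2^{\nu+1}$ choices of top branch and at most two subtrees. So by (13) and (G3), the remaining trees sum to at most

$$\lambda^{-\tau L/2}\,2^{\nu+1}\lambda^\tau H^\tau X^{2\tau}\le\delta^\tau\le\ell_P.$$

It follows that $\Phi(z)\le\theta^{-1/2}z$.

*The messages.* Substitute $z$ for the incoming messages in (3), and split each detour at $v$. By induction from each end of the trellis, $\Phi(z)\le z$ bounds the sums over the left and right parts by $z$ at the corresponding state ports. Thus the right side of (3) is at most $\Phi(z)$ at the bit port of $v$.

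Every term of (3) contains an incoming message. So if the incoming messages are at most $\mu z$ with $\mu\le1$, the outgoing messages are at most $\mu\theta^{-1/2}z$. Hence $y^{(T+k)}\le\theta^{-k/2}z\to0$. $\square$

### 6.3 The probability that the criterion fails

At each active leaf of a skeleton, map the ball of radius $W$ in $\mathcal T_T$ into the network, stopping at trellis ends. Order these leaves. Call one *stale* if its ball reaches an end vertex, is not mapped injectively, or meets an internal vertex or an earlier ball. All other leaves, including the inactive ones, are *fresh*. If $j_*$ leaves are stale, put

$$m(S)=\lambda^NB^d\zeta^{\,j-j_*}H^{j_*/2}.$$

This number depends on the interleaver but not on $\sigma$.

A fresh active leaf has $\ell\le\max(\delta^\tau,\overline Y_W)$. These upper bounds are independent of each other and of the branch weights. By (10) and Jensen's inequality, their $r$th moments are at most $2\delta^{r\tau}\le\zeta^\tau$ for $r\in\{s,1/2\}$. Together with (1), this gives

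$$\mathbb E\,\omega(S)^r\le m(S)^\tau,\qquad r\in\{s,1/2\}.\tag{15}$$

Define

$$e(S)=\begin{cases}A^{-1/2}m(S),&S\text{ round},\\ \min_{r\in\{s,1/2\}}(2A\varphi(S))^r\,m(S),&\text{otherwise}.\end{cases}$$

For nonnegative variables $Z_i$ and any exponents $r_i\in(0,1]$, we have $\mathbb P(\sum Z_i>1)\le\sum\mathbb EZ_i^{r_i}$. The convergence lemma, (9) and (15) therefore imply

$$\mathbb P(\mathcal B)\le\sum_Se(S)^\tau+6n\,e^{-\beta(M-1)^2/2}+2C_1\Omega A^{-\tau}.\tag{16}$$

To estimate the sum, let $c^+=c$ for an ordinary root. For a root on a short cycle $\gamma$, let $c^+$ be the cycle rank of $G_S\cup\gamma$. Every skeleton that is not round falls into one of four classes.

| Class | Structure | Bound on $\varphi$ |
|---|---|---|
| I | $c^+=0$ | $X^{-1}$ |
| II | $c^+=1$ | $X^{-1/3}$ |
| III | $c^+=c=1$, and $N>K$ or $j\ge1$ | $1$ |
| IV | $c^+\ge2$ | $X^{c^+-1}$ |

To verify this, first take an ordinary root. The cases $c=0$ and $c\ge2$ are immediate. If $c=1$ and the extra edge lies on a short cycle, the skeleton is in class II. If it does not, the cycle of $G_S$ is long, which gives class III.

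Now take a root on $\gamma$. If $\gamma\not\subset G_S$, then $c\le c^+-1$, which gives class II or IV. If $\gamma\subset G_S$, the root's own edge is an extra edge with one stub. Its budget cancels that of the root, so $\varphi\le X^{c-1}$. When $c=1$, such a skeleton is round unless it has a leaf.

## 7 Networks with isolated loops

We now prove Claim 2. Take $\sigma_0$ admissible for both decoders and put $\epsilon=e^{-4D\beta_0}$. We will arrange that $e(S)\le\epsilon$ for every skeleton.

The radius $K^*$ is chosen last. We take it larger than $2K+L$, and larger than the number of vertices in any skeleton together with its balls and one short cycle. With $L\ge K$, isolation then gives (G1) and (G2), and class IV is empty.

**Fresh leaf lemma:** *In such a network, a skeleton with $c=1$ has no stale leaves. A skeleton with $c=0$ has at most $J$ stale leaves, where $J$ depends only on $W$.*

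*Proof:* Consider the image of the skeleton together with its balls. It is connected and has at most one cycle.

If $c=1$, this image is $G_S$ with trees attached, and it contains no end vertex. Each leaf enters a different attached tree, and its ball continues away from $G_S$. So all leaves are fresh.

Suppose $c=0$, and take a stale leaf farther than $W$ from the four end vertices. Some node of its ball has the same image as another node. The path between these two nodes maps to a closed walk without backtracking, whose edges contain a cycle. Every edge of this walk outside $G_S$ is within distance $3W+1$ of the leaf.

Since $G_S$ has no cycle, we can fix an edge of the unique cycle that lies outside $G_S$. Every stale leaf is then within distance $3W+1$ of this edge or of an end vertex. Active leaves sit at distinct vertices and degrees are at most three, so their number is bounded in terms of $W$. $\square$

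If $C_0\zeta\le1$, this lemma and (12) give

$$m(S)\le C_0^2\lambda^{-N}(C_0\zeta)^j\quad(c=1),\qquad m(S)\le(C_0H)^J\quad(c=0).$$

Choose the parameters in the following order.

1. Choose $A$ with $A^{-1/2}C_0^2\le\epsilon$. This handles the round skeletons.
2. Choose $K$ large and $\delta$ small, so that $e(S)\le\epsilon$ in class III. This fixes $T$, $W$ and $J$.
3. Choose $M$ with $(M-1)^2/2\ge4D$. This fixes $H$.
4. Choose $X$ so that $e(S)\le\epsilon$ in classes I and II.
5. Choose $L\ge K$ to satisfy (G3), and then choose $K^*$, taking the larger value needed by the two decoders.

None of these choices depends on $n$ or $\pi$. A fixed code has finitely many skeletons, so (16) gives $\mathbb P(\mathcal B)=O(e^{-4D\beta})$ as $\sigma\to0$. The recentering lemma gives (8). $\square$

## 8 Networks with a random interleaver

To reach all noise levels up to $\sigma_0$, we must bound the sum of the $e(S)$ and not only the largest term. Fix $\alpha$ with $2<\alpha<1/s$, and set

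$$X=n^\alpha,\qquad L=\lceil\log^2n\rceil,\qquad M=(\log n)^{2/3}.$$

The parameters $A,K,\delta$ stay fixed as $n\to\infty$. Thus $H=n^{o(1)}$, and (G3) holds for large $n$. In this section expectations are over $\pi$.

We use one basic count. Specify a connected graph with $O(L)$ vertices, together with the sides of its vertices and the kinds and directions of its edges. Suppose it has cycle rank $k$ and $b$ bit edges. If it can occur in the network, its state edges divide it into $b+1-k$ runs, each with at most $n$ possible positions. Any given $b$ bit edges occur with probability at most $2n^{-b}$ for large $n$. Therefore

$$\mathbb E(\text{number of copies})\le2n^{1-k}.\tag{17}$$

In particular, the number of short cycles has bounded mean, and two of them meet with probability $O(1/n)$. So (G1) and (G2) hold with probability tending to one.

**Counting lemma:** *For sufficiently small $\delta$, large $n$ and $1\le N\le2L$,*

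$$\mathbb E\sum_{S\text{ with given }N,c,j}m(S)\le Cn^{1-c}(CN^2)^c\lambda^{-N}(C\zeta)^j.\tag{18}$$

*Also, uniformly in $k\ge0$,*

$$\mathbb E\sum_{S:\,c^+=k}m(S)\le n^{1-k+o(1)}(CL^2)^k.\tag{19}$$

*Proof:* Choose a shape, mark its stubs, and assign each stub to an internal node. There are at most $j+2c$ terminals, so each shape has at most $2^{j+2c}N^{2c}$ markings and assignments. These data specify $G_S$, and (17) bounds its expected number of placements.

Condition on one placement. A leaf does not sit at an internal vertex, so its entering edge is not among the prescribed edges. Expose the entering edges and balls of the active leaves in order, one bit edge at a time.

Call an exposure *bad* if the new partner is within $2W+2$ trellis positions of an end or of a vertex already seen. There are $O(L)$ exposures, and each is bad with conditional probability $O(L/n)$, with constants depending on $W$.

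A leaf can be stale only if one of its own exposures is bad, or if its entering edge was found earlier by a bad exposure. Thus $j_*$ is at most twice the number of bad exposures, and

$$\mathbb E\,(\sqrt H/\zeta)^{j_*}\le\left(1+O\!\left(\frac{LH}{\zeta^2n}\right)\right)^{O(L)}=1+o(1).$$

Summing over shapes with (12) proves (18).

For ordinary roots, summing (18) gives (19). The $O(n)$ skeletons with $N=0$ each have $m(S)\le H$, so they also respect the bound.

For a root on a short cycle $\gamma$, specify the cycle as well. Each of its at most $K$ vertices is an internal vertex or a new one, so there are $L^{O(K)}$ choices. Apply (17) to $G_S\cup\gamma$, and use $c\le c^+$. At most $K$ active leaves now have prescribed entering edges, which costs a further factor $(H/\zeta)^K$. Both additional factors are $n^{o(1)}$. $\square$

We can now prove Claim 1. By (18), the round skeletons have $\mathbb E\sum m(S)\le C$. Every short loop gives a round skeleton, and $B\ge e^{-\beta_0/2}$, so also $\mathbb E\Omega\le C$. This constant does not depend on $K$.

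The contributions to $\mathbb E\sum_Se(S)$ are bounded as follows:

- Round skeletons contribute at most $CA^{-1/2}$.
- Class I, with $r=1/2$, contributes at most $X^{-1/2}n^{1+o(1)}$. This tends to zero because $\alpha>2$.
- Class II, with $r=1/2$, contributes at most $X^{-1/6}n^{o(1)}$, which tends to zero.
- Class III, by (18), contributes at most $C\sqrt A\,(\lambda^{-K/2}+\zeta)$.
- Class IV, with $r=s$, contributes at most $n^{o(1)}\sum_{k\ge2}(CL^2X^s/n)^{k-1}$. This tends to zero because $\alpha s<1$.

Put

$$Z=\sum_Se(S)+6n\,e^{-\beta_0(M-1)^2/2}+\frac{1+2C_1\Omega}{A}.$$

By choosing $A$ large, and then $K$ large and $\delta$ small, we can make $\limsup_n\mathbb EZ$ as small as we wish.

The variable $Z$ does not depend on $\sigma$. Since $\tau\ge1$, equation (16) gives $\mathbb P(\mathcal B)\le Z^\tau$. The recentering lemma then yields

$$F(\pi,\sigma)\le\big(Ce^{2\Omega}Z^{1/4}\big)^{\tau}\qquad\text{for all }\sigma\le\sigma_0.$$

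Apply Markov's inequality to $\Omega$ and to $Z$. For any prescribed $\epsilon>0$, the parameters can be chosen so that the quantity in parentheses is at most $e^{-D\beta_0}$ with probability at least $1-\epsilon$ for large $n$. This proves (6).

For (7), we check that the minimum distance $d$ is bounded in probability. Count the loops made of $k$ pure detours of length $p+1$ on each side. Each detour has $(2+o(1))n$ oriented positions, and each loop has $2k$ descriptions. So the mean count tends to $\mu_k=4^k/(2k)$.

The expected number of ordered disjoint pairs tends to $\mu_k^2$, and intersecting pairs contribute $O(1/n)$ by (17). Chebyshev's inequality gives

$$\limsup_n\mathbb P\big(d>3k(p+1)\big)\le1/\mu_k,$$

which tends to zero with $k$.

Finally, $Q(x)\ge e^{-x^2}/C$ for $x\ge0$. Whenever (6) holds and $D>d$, equation (5) gives

$$0\le\frac{P_{\rm dec}}{P_{\rm ML}}-1\le Ce^{-(D-d)/\sigma^2}\le Ce^{-(D-d)/\sigma_0^2}.$$

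Since $D$ is arbitrary, (7) follows. $\square$

## 9 Discussion

The single-loop analysis that motivates this work is due to Weiss (2000) and, independently for codes, to Aji et al. (1998). Bounding errors by deviations on an unwrapped network goes back to Wiberg (1996). Lentmaier et al. (2005) used Bhattacharyya bounds to study block errors while that network has no repeated evidence. Separating subgraphs with one cycle from those with several is familiar from the spectral theory of random graphs (Friedman, 2008).

Two earlier results are closest to ours. Korada and Urbanke (2011) proved, for certain LDPC ensembles and decoders, that the error probability still vanishes when the number of iterations is sent to infinity before the block length. Montanari (2006) found that LDPC ensembles with variables of degree two have the same leading $1/n$ bit error rate under belief propagation as under ML decoding. As Mori et al. (2008) describe, that proof requires a sufficiently good channel and a suitably chosen number of iterations.

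Both results concern ensemble averages at a fixed noise level. They leave open whether a given code has a decoder-specific error event that takes over at lower noise. Claim 1 rules this out for almost all long turbo codes, and Claim 2 gives a sufficient condition for an individual code.

Our results have limits. They concern block errors on the Gaussian channel, without puncturing and with exact arithmetic. We do not bound the number of iterations, and we have not made $K^*$ or the required block length explicit. For belief revision, Claim 1 covers admissible noise levels, and we have not shown that these reach that decoder's threshold defined by error probability. Claim 2 gives equality of the floors only when $d<2D$, so it need not apply to an interleaver designed to maximize the minimum distance.

## 10 Conclusion

A long random turbo code has many loops, but the errors that form its floor come from loops that are far apart. We have shown that below the threshold the turbo decoder resolves these loops as the optimal decoder does. The probability that it does anything else has an exponent that grows without bound with the block length. For almost all interleavers, the ML error floor is therefore also the error floor of the iterative decoder, uniformly from any fixed noise level below the threshold down to zero noise.
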